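\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{questions}{Questions}

\begin{document}

\title{Persistence Curves: A Short Proof and a Sharp Correction of the General Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Persistence curves, introduced by Chung and Lawson, turn persistence diagrams into functions of one variable. The main theorem about them bounds the $L^1$ distance between two curves in terms of the bottleneck and $1$-Wasserstein distances. This paper makes three contributions. First, we replace the case analysis behind that theorem by one pointwise inequality. Second, we show that the theorem is false as printed: its first term needs a factor of $2$, and its two terms must use the same matching. We prove the corrected theorem under the original hypotheses, with optimal constants. Finally, we recover the original bounds for the lifespan curve and the original $1$-Wasserstein bound for normalized curves, with no loss in the constants.
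\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In topological data analysis, a persistence diagram is often converted into a function before it is passed to a statistical method. One then needs to know how far the function moves when the diagram is perturbed. Chung and Lawson \cite{CL} treat many such conversions at once through \textit{persistence curves} (PCs). Their main theorem \cite[Theorem 1]{CL} concerns the curves $P(D)$ obtained by summing a weight over the bars alive at time $t$. It asserts that
\begin{equation}\label{eq:printed}
\begin{aligned}
\|P(C)-P(D)\|_1&\le \kappa_1W_\infty(C,D)+(L^C\land L^D)\,\delta_\infty,\\
\|P(C)-P(D)\|_1&\le \kappa_\infty W_1(C,D)+(L^C_\infty\land L^D_\infty)\,\delta_1 .
\end{aligned}
\end{equation}
Here $\kappa$ measures the size of the weights, $L$ the lengths of the bars, and $\delta$ the discrepancy between matched weights, minimized over all matchings (see Table~\ref{tab:notation}). The argument in \cite{CL} sorts the endpoints of two matched bars and estimates the disjoint, overlapping and nested configurations separately.

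Several related bounds are known. Atienza, Gonzalez-Diaz and Soriano-Trigueros \cite{AGS} treat the entropy weight. Islambekov and Pathirana \cite[Lemma 1 and Theorem 1]{IP} use the same three cases for differentiable weights that depend on neither $t$ nor the diagram. For the constant weight, the bound $2W_1$ appears in D{\l}otko and Gurnari \cite[Proposition 3.1]{DG} and in Perez \cite[Corollary 3.7]{Perez}. It rests on the standard fact that two bars at distance $\varepsilon$ have a symmetric difference of length at most $2\varepsilon$; see also \cite[Lemma 17]{CC}. We use this fact too. Closest to our method is the work of Chung, Hull, Lawson and Pritchard on Gaussian-smoothed curves \cite[Lemma 3.2 and Theorem 3.4]{CHLP}. They move the two endpoints separately, keep one optimal matching throughout, and split each difference by the product rule. Their weights are constant in $t$. For general weights, that splitting would evaluate a weight outside its own bar, where neither $\kappa$ nor $\delta$ controls it.

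Our main contribution is a proof for general weights that never sorts the endpoints. We bound the difference of two weighted bars by a single function whose integral can be read off. The inequalities \eqref{eq:printed} themselves cannot be proved, because both are false, for two independent reasons.
\begin{itemize}
\item The nested case of \cite[Lemma 1]{CL} loses a term. As a result, \eqref{eq:printed} fails for the lifespan curve on diagrams with one bar each.
\item The proof of \cite[Theorem 1]{CL} minimizes the two summands over matchings separately. No change of constants makes up for this.
\end{itemize}
What we prove is \eqref{eq:printed} along any one matching, with the printed coefficients and an explicit remainder. The remainder is at most the first term, and the resulting factor of $2$ is optimal. We add no hypothesis on the weights. We know of no earlier record of the two failures.

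Section~\ref{sec:background} fixes definitions. Section~\ref{sec:analysis} contains the whole proof (Lemma~\ref{lem:pair} and Theorem~\ref{thm:main}), followed by the counterexamples. Section~\ref{sec:explicit} derives bounds for particular curves, and Section~\ref{sec:conclusion} closes with two questions.

\section{Background}\label{sec:background}

A \textbf{persistence diagram} is a finite multi-set of points $(b,d)\in\mathbb{R}^2$ with $b<d$, together with every point of the diagonal $\Delta$ taken with infinite multiplicity. We specify a diagram by its off-diagonal points. The \textbf{bar} of $(b,d)$ is the interval $[b,d)$, which is empty for a diagonal point. As in the analysis in \cite{CL}, bars are finite; infinite ones are first truncated or discarded \cite[Remark 2]{CL}. We write $\chi_I$ for the indicator function of $I$, $|I|$ for its length, and $\lor,\land$ for maximum and minimum. A maximum over the empty set is $0$.

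A \textbf{matching} of diagrams $C$ and $D$ is a bijection $\eta:C\to D$. Only finitely many of its pairs contain an off-diagonal point. We list these as $(x_i,y_i)$, with $x_i\in C$ and $y_i\in D$, and put
\[
\varepsilon_i=\|x_i-y_i\|_\infty,\qquad W_\infty^\eta=\max_i\varepsilon_i,\qquad W_1^\eta=\sum_i\varepsilon_i .
\]
The \textbf{bottleneck distance} $W_\infty(C,D)$ and the \textbf{$1$-Wasserstein distance} $W_1(C,D)$ are the infima of these costs over $\eta$. Both are attained: a point matched to $\Delta$ may as well be matched to its nearest diagonal point, which leaves finitely many lists of pairs.

\begin{definition}[\cite{CL}]
A \textbf{weight} is a real function $\psi(D;b,d,t)$ that vanishes when $b=d$. The \textbf{persistence curve} of $D$ with weight $\psi$ and the sum statistic is
\[
P(D)(t)=P(D,\psi,\Sigma)(t)=\sum_{(b,d)\in D}\psi(D;b,d,t)\,\chi_{[b,d)}(t).
\]
\end{definition}

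The weight may change sign, and it may depend on $t$ and on the whole diagram.

\section{Analysis of the General Bound}\label{sec:analysis}

Fix diagrams $C$ and $D$, a weight $\psi$ that is continuous in $t$, and a matching $\eta$. Table~\ref{tab:notation} collects the notation. The quantities $L$, $\kappa$, $\delta_1$ and $\delta_\infty$ are those of \cite{CL}. Since $\psi$ vanishes on $\Delta$, neither $\kappa_1$ nor $\kappa_\infty$ depends on $\eta$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|}\hline
\textbf{Notation}&\textbf{Description}\\\hline
$I_i,\ J_i$& the bars of $x_i$ and $y_i$\\\hline
$f_i,\ g_i$& the functions $\psi(C;x_i,\cdot)$ and $\psi(D;y_i,\cdot)$\\\hline
$M_i,\ N_i$& $\max_{[b,d]}|f_i|$ and $\max_{[b',d']}|g_i|$, where $x_i=(b,d)$, $y_i=(b',d')$\\\hline
$Q_i$& $\max_{[b,d]\cap[b',d']}|f_i-g_i|$\\\hline
$L^C,\ L^C_\infty$& $\sum_i|I_i|$ and $\max_i|I_i|$; likewise for $D$, with $J_i$\\\hline
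$\kappa_1,\ \kappa_\infty$& $\sum_iM_i+\sum_iN_i$ and $\max_iM_i+\max_iN_i$\\\hline
$\delta_1^\eta,\ \delta_\infty^\eta$& $\sum_iQ_i$ and $\max_iQ_i$\\\hline
$\delta_1,\ \delta_\infty$& $\inf_\eta\delta_1^\eta$ and $\inf_\eta\delta_\infty^\eta$\\\hline
$R^\eta$& $\frac12\sum_i(M_i-N_i)(|I_i|-|J_i|)$\\\hline
\end{tabular}
\medskip
\caption{Notation for two diagrams $C$, $D$ and a matching $\eta$.}
\label{tab:notation}
\end{table}

\subsection{The bound}
We begin with one matched pair and drop its index.

\begin{lemma}\label{lem:pair}
$\ \|f\chi_I-g\chi_J\|_1\le (M+N)\,\varepsilon+Q\,|I\cap J|+\tfrac12(M-N)(|I|-|J|)$.
\end{lemma}

\begin{proof}
At every point of $\mathbb{R}$,
\begin{equation}\label{eq:pointwise}
|f\chi_I-g\chi_J|\le \frac{M+N}{2}\,|\chi_I-\chi_J|+Q\,\chi_{I\cap J}+\frac{M-N}{2}\,(\chi_I-\chi_J),
\end{equation}
because the right side equals $M\chi_{I\setminus J}+Q\chi_{I\cap J}+N\chi_{J\setminus I}$. Write $I=[b,d)$ and $J=[b',d')$. Since $\chi_{[b,d)}=\chi_{[b,\infty)}-\chi_{[d,\infty)}$, the triangle inequality gives
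\begin{equation}\label{eq:symdiff}
\|\chi_I-\chi_J\|_1\le|b-b'|+|d-d'|\le2\varepsilon .
\end{equation}
Now integrate \eqref{eq:pointwise}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $C,D$ be persistence diagrams and let $\psi$ be a weight that is continuous in $t$. For every matching $\eta$,
\begin{align}
\|P(C)-P(D)\|_1&\le\kappa_1W_\infty^\eta+(L^C\land L^D)\,\delta_\infty^\eta+R^\eta,\label{eq:maininf}\\
\|P(C)-P(D)\|_1&\le\kappa_\infty W_1^\eta+(L_\infty^C\land L_\infty^D)\,\delta_1^\eta+R^\eta,\label{eq:mainone}
\end{align}
and in each line $|R^\eta|$ is at most the first term on the right. In particular, for every $\eta$ that is optimal for the distance in question,
\begin{align}
\|P(C)-P(D)\|_1&\le2\kappa_1W_\infty(C,D)+(L^C\land L^D)\,\delta_\infty^\eta,\label{eq:twoinf}\\
\|P(C)-P(D)\|_1&\le2\kappa_\infty W_1(C,D)+(L_\infty^C\land L_\infty^D)\,\delta_1^\eta.\label{eq:twoone}
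\end{align}
\end{theorem}

\begin{proof}
We have $P(C)-P(D)=\sum_i(f_i\chi_{I_i}-g_i\chi_{J_i})$, so Lemma~\ref{lem:pair} gives
\begin{equation}\label{eq:sum}
\|P(C)-P(D)\|_1\le\sum_i(M_i+N_i)\,\varepsilon_i+\sum_iQ_i\,|I_i\cap J_i|+R^\eta .
\end{equation}
Note that $|I_i\cap J_i|\le|I_i|\land|J_i|$. Replacing $\varepsilon_i$ and $Q_i$ by their maxima gives \eqref{eq:maininf}. Replacing instead $M_i+N_i$ and $|I_i\cap J_i|$ by their maxima gives \eqref{eq:mainone}. Finally, $|M_i-N_i|\le M_i+N_i$, and $\bigl||I_i|-|J_i|\bigr|\le2\varepsilon_i$ by \eqref{eq:symdiff}. Hence $|R^\eta|$ is at most the first sum in \eqref{eq:sum}.
\end{proof}

\begin{remark}\label{rem:nested}
The remainder is needed only for strictly nested pairs. Indeed, $I\setminus J\subset[b,b')\cup[d',d)$ and $J\setminus I\subset[b',b)\cup[d,d')$. If $(b'-b)(d'-d)\ge0$, each union has at most one nonempty member. The right side of \eqref{eq:pointwise} then has integral at most $(M+N)\varepsilon+Q|I\cap J|$, so the pair may be left out of $R^\eta$. Thus \eqref{eq:pointwise} also yields Cases 1 and 2 of \cite[Lemma 1]{CL} as printed. In Case 3 there, both end pieces belong to the longer bar, so they can contribute $2M\varepsilon$ and not only $(M+N)\varepsilon$.
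\end{remark}

\subsection{Necessity of the corrections}
The bounds \eqref{eq:twoinf} and \eqref{eq:twoone} differ from \eqref{eq:printed} in the factor $2$ and in the use of $\delta^\eta$ for $\delta$. The next two examples show that each change is forced. In both, $0<s<1$.

\begin{example}[The factor $2$]\label{ex:two}
Take the lifespan weight $\psi=d-b$, with $C=\{(0,2)\}$ and $D=\{(1-s,1+s)\}$. Then
\[
\|P(C)-P(D)\|_1=2(2-2s)+(2-2s)\,2s=4(1-s^2).
\]
The matching $\eta$ that pairs the two points costs $1-s$. It is optimal for both distances, since sending $(0,2)$ to $\Delta$ costs at least $1$. We have $\kappa_1=\kappa_\infty=2+2s$ and $\delta_1^\eta=\delta_\infty^\eta=2-2s$, and the shorter bar has length $2s$. In both \eqref{eq:maininf} and \eqref{eq:mainone}, the three terms are therefore
\[
2(1-s^2),\qquad 4s(1-s),\qquad R^\eta=2(1-s)^2 .
\]
Their sum is $4(1-s^2)$, so both bounds are equalities. As $R^\eta>0$ and $\delta\le\delta^\eta$, both lines of \eqref{eq:printed} fail. At $s=\frac12$, for instance, they would give $3\le\frac52$.

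As $s\to0$, the left side tends to $4$, the first term to $2$, and the second to $0$. So the factor $2$ in \eqref{eq:twoinf} and \eqref{eq:twoone} cannot be lowered, whatever constant multiplies the second term.
\end{example}

\begin{example}[The common matching]\label{ex:matching}
Let $\psi(b,d)=1$ if $(b,d)=(0,2)$, or if $b=1$ and $d>2$. Let $\psi=0$ otherwise. Take
\[
C=\{(0,2),(1,2)\},\qquad D=\{(0,2+s),(1,2+s)\}.
\]
Then $P(C)=\chi_{[0,2)}$ and $P(D)=\chi_{[1,2+s)}$ are at distance $1+s$, and $\kappa_1=\kappa_\infty=2$. Pairing points of equal birth shows that $W_\infty(C,D)\le s$ and $W_1(C,D)\le2s$. Pairing points of equal weight shows that $\delta_1=\delta_\infty=0$. Both right sides in \eqref{eq:printed} are thus at most $4s$. Letting $s\to0$, we see that no constant multiple of \eqref{eq:printed} holds.

The same weight shows that the coefficient $1$ of the second term in \eqref{eq:twoinf} and \eqref{eq:twoone} is optimal. For $C=\{(0,2)\}$ and $D=\{(0,2+s)\}$, the left side and the second term both equal $2$, while the first term is $2s$.
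\end{example}

\section{Explicit Bounds for Lifespan and Normalized Curves}\label{sec:explicit}

Keeping the remainder lets us avoid the factor $2$ in applications. Suppose that $\psi$ does not depend on $t$, and put $q_i=|f_i-g_i|$. Then $Q_i\le q_i$ and $|M_i-N_i|\le q_i$. Moreover,
\[
|I_i\cap J_i|+\tfrac12\bigl||I_i|-|J_i|\bigr|\le\tfrac12(|I_i|+|J_i|).
\]
Hence \eqref{eq:sum} gives, for every matching,
\begin{equation}\label{eq:constant}
\|P(C)-P(D)\|_1\le\sum_i(M_i+N_i)\,\varepsilon_i+\frac12\sum_iq_i\,(|I_i|+|J_i|).
\end{equation}

\subsection{The lifespan curve}
The \textbf{lifespan curve} $\mathbf{l}$ has weight $d-b$. Here $M_i=|I_i|$, $N_i=|J_i|$ and $q_i\le2\varepsilon_i$, so the right side of \eqref{eq:constant} is at most $2\sum_i(|I_i|+|J_i|)\varepsilon_i$. Optimal matchings give
\[
\|\mathbf{l}(C)-\mathbf{l}(D)\|_1\le2(L^C+L^D)W_\infty(C,D),\qquad
\|\mathbf{l}(C)-\mathbf{l}(D)\|_1\le2(L_\infty^C+L_\infty^D)W_1(C,D).
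\]
These are the bounds stated in \cite[Section 5.1]{CL}.

\subsection{Normalized curves}
Let $\phi(b,d)$ vanish on $\Delta$, and put $\Phi(D)=\sum_{x\in D}|\phi(x)|$. The \textbf{normalized curve} of $\phi$ has weight $\phi/\Phi(D)$.

\begin{corollary}\label{cor:normalized}
Suppose that $|\phi(x)-\phi(y)|\le K\|x-y\|_\infty$ for all $x,y$ on or above $\Delta$, and that $\Phi(C),\Phi(D)>0$. Then the normalized curves satisfy
\[
\|P(C)-P(D)\|_1\le\left[2+K\,\frac{L_\infty^C+L_\infty^D}{\Phi(C)\lor\Phi(D)}\right]W_1(C,D).
\]
\end{corollary}

\begin{proof}
Take a matching optimal for $W_1$, and assume by symmetry that $\Phi(C)\le\Phi(D)$. We estimate the weights as in \cite[Section 5.2]{CL}:
\[
\sum_iq_i\le\sum_i\frac{|\phi(x_i)-\phi(y_i)|}{\Phi(D)}+\frac{\Phi(D)-\Phi(C)}{\Phi(D)}
\le\frac{2}{\Phi(D)}\sum_i|\phi(x_i)-\phi(y_i)|\le\frac{2K\,W_1(C,D)}{\Phi(D)} .
\]
Insert this in \eqref{eq:constant}, using $M_i+N_i\le2$ and $|I_i|+|J_i|\le L^C_\infty+L^D_\infty$.
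\end{proof}

This recovers \cite[Theorem 2]{CL}. The bracket above is at most the constant $2+2K\bigl(\frac{L_\infty^C}{\Phi(C)}\lor\frac{L_\infty^D}{\Phi(D)}\bigr)$ stated there. The hypothesis used there is $\inf_\eta\sum_i|\phi(x_i)-\phi(y_i)|\le KW_1(C,D)$ for all $C,D$. Applied to diagrams with at most one off-diagonal point, it gives our Lipschitz condition. For $\phi=d-b$ we have $K=2$ and $\Phi(D)=L^D\ge L^D_\infty$, so the normalized lifespan curve obeys the bound $6W_1(C,D)$ of \cite{CL}.

\section{Conclusion}\label{sec:conclusion}

The general bound for PCs follows by integrating the pointwise inequality \eqref{eq:pointwise} and summing over a matching. The same computation exhibits the term missing from \eqref{eq:printed}, and Examples~\ref{ex:two} and~\ref{ex:matching} show that the corrected constants are optimal. We have not re-examined the explicit bounds of \cite{CL} other than those in Section~\ref{sec:explicit}. We end with two questions.

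\begin{questions}\leavevmode
\begin{itemize}
\item[Q1] The factor $2$ can be dropped whenever the optimal matching has $R^\eta\le0$ or has no strictly nested pair. For exactly which weights can it be dropped for all diagrams?
\item[Q2] What are the best constants that \eqref{eq:constant} gives for the entropy-based curves of \cite{AGS,CL}?
\end{itemize}
\end{questions}

\end{document}
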